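\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\aco}{aco}

\title[Growth of triangularisable switching systems]{A Kreiss-type theorem for triangularisable linear switching systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider linear switching systems, in discrete or continuous time and in any dimension, whose switching states are simultaneously triangularisable and have no unstable eigenvalues. We prove that the worst-case growth up to a large time $T$ is determined, to within a factor depending only on the dimension, by a bounded number of algebraic operations on the states. When the states form a bounded semialgebraic set it follows that this growth is comparable to $T^\alpha$ for a rational number $\alpha$, which is computable if the set is defined over the real algebraic numbers. When the states are finite in number, $\alpha$ is an integer and we give a formula for it. This extends the growth dichotomy which Morris obtained for finitely many states in dimension two.
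\end{abstract}
\maketitle

\section{Introduction}

A bounded nonempty set $\A$ of complex $d\times d$ matrices defines two \emph{linear switching systems}: the recurrence $v_{n+1}=A_nv_n$ in discrete time, and the equation $v'(t)=A(t)v(t)$ in continuous time. In both cases the coefficient is chosen freely at each moment from among the \emph{switching states} $A\in\A$. The greatest amplification which can occur by time $T$ is the \emph{growth function}
\[g_\A(T):=\sup\left\{\|A_1\cdots A_n\| \colon 0\le n\le T,\ A_j\in\A\right\}\]
in discrete time, and
\[g_\A(T):=\sup\Big\{\left\|e^{t_1A_1}\cdots e^{t_nA_n}\right\| \colon n\ge0,\ t_j\ge 0,\ \sum_j t_j\le T,\ A_j\in\A\Big\}\]
in continuous time. We use the Euclidean operator norm, and write $f(T)\asymp g(T)$ if $f/g$ is bounded away from zero and infinity for large $T$. The system is Lyapunov stable when $g_\A$ is bounded, and is \emph{marginally unstable} when $g_\A$ is unbounded but subexponential. In the latter case $g_\A(T)=O(T^{d-1})$, and better upper bounds can be read from the block structure of $\A$ (see \cite{ChMaSi12,Ju09}).

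The exact order of growth is known in rather few situations. In discrete time it is an integer power of $T$ for marginally unstable finite sets of integer matrices \cite{BeCoHa16,JuPrBl08}, and for systems whose diagonal blocks have dominant products with simple leading eigenvalues \cite{PrJu15}. Morris \cite{Mo24} proved that a marginally unstable finite set of complex $2\times2$ matrices grows exactly linearly, and characterised such sets algebraically; for the real case see \cite{GuZe01,MoVa23}. As he points out, neither of his two restrictions can simply be deleted. Infinite sets of triangular $2\times 2$ matrices can have fractional exponents \cite{GuZe01}, while pairs of $3\times 3$ matrices can have fractional exponents \cite{PrJu15,VaMo22} or no exponent at all \cite{Mo22}.

In this article we remove both restrictions at once, keeping instead a property which every marginally unstable system in dimension two possesses. We call $\A$ \emph{triangularisable} if its elements are all upper triangular in some basis of $\C^d$. By Lie's theorem this means that they generate a solvable Lie algebra. Exponential stability of such systems is decided by the eigenvalues of the states (see for example \cite{Ju09,LiHeMo99}), but marginal instability is not. We call a triangularisable system \emph{normalised} if every eigenvalue of every state has modulus at most $1$ (in discrete time) or real part at most $0$ (in continuous time). This is equivalent to $g_\A$ being subexponential. Our main result is the following.

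\begin{theorem}\label{th:main}
Let $\A\subset M_d(\C)$ be bounded, nonempty, triangularisable and normalised, in either discrete or continuous time.
\begin{enumerate}[(i)]
\item There exist $C$ and $N$, depending only on $d$, such that for all $T>0$
\[g_\A(T)\le C\sup\left\{g_\B(T)\colon \B\subseteq\A,\ 1\le \#\B\le N\right\}.\]
\item If $\A$ is a semialgebraic, or more generally a subanalytic, subset of $M_d(\C)\simeq\mathbb{R}^{2d^2}$, then there is a rational number $\alpha\in[0,d-1]$ such that
\[g_\A(T)\asymp T^\alpha.\]
\item There is an algorithm which computes $\alpha$ from a semialgebraic description of $\A$ with real algebraic coefficients. In particular, Lyapunov stability is decidable for these systems.
\end{enumerate}
\end{theorem}

Thus logarithmic factors, irrational exponents and irregular growth are all impossible in the setting of (ii). An irreducible bounded set with joint spectral radius $1$ is Lyapunov stable \cite[Theorem 2.1]{Ju09}, so in dimension two no structural hypothesis is needed:

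\begin{corollary}
If $\A\subset M_2(\C)$ is bounded and subanalytic with joint spectral radius $1$, then in discrete time $g_\A(T)\asymp T^\alpha$ for a rational number $\alpha\in[0,1]$.
\end{corollary}

For finite sets the exponent can be described directly. Given a nonempty set $\Gamma\subseteq\A$, let $\mathcal{A}_\Gamma$ be the unital algebra which it generates. In continuous time let $E_\Gamma\in\mathcal{A}_\Gamma$ be the spectral projection of $\sum_{A\in\Gamma}A$ associated to its eigenvalues on the imaginary axis. In discrete time use instead the product of the elements of $\Gamma$, in any fixed order, and its eigenvalues on the unit circle.

\begin{theorem}\label{th:finite}
Let $\A\subset M_d(\C)$ be finite, nonempty, triangularisable and normalised, in either discrete or continuous time. Let $J$ be the ideal of $\mathcal{A}_\A$ generated by the nilpotent elements of all of the algebras $E_\Gamma\mathcal{A}_\Gamma E_\Gamma$, and let $k\ge0$ be the largest integer such that $J^k\neq0$, where $J^0:=\mathcal{A}_\A$. Then $g_\A(T)\asymp T^k$.
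\end{theorem}

When $d=2$ and time is discrete, $E_\Gamma$ has rank at most one unless $|\det A|=1$ for every $A\in\Gamma$. Hence $J=0$ precisely when the states with $|\det A|=1$ are simultaneously diagonalisable, which is the criterion of \cite{Mo24}. We emphasise that our results concern the worst case over all times up to $T$, as in \cite{GuZe01}. We do not extend the construction in \cite{Mo24} of a single escaping trajectory.

Theorem \ref{th:main}(ii) is sharp in several respects. Let $S$ be the nilpotent Jordan block of size $d\geq 2$, let $\beta\in[0,1]$, and consider in discrete time the set $\{(1-t)I+t^\beta S\colon 0<t\le1\}$, a variant of an example in \cite{GuZe01}. In a product of $n$ states whose parameters have sum $\sigma$, the coefficient of $S^j$ is at most $e^{j-\sigma}(n^{1-\beta}\sigma^\beta)^j$. Taking $t=1/n$ throughout gives a matching lower bound, so the growth exponent is $(d-1)(1-\beta)$. Every rational number in $[0,d-1]$ therefore arises from a semialgebraic set, and irrational $\beta$ shows that subanalyticity cannot be omitted. By \cite{Mo22}, neither can triangularisability.

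The model for our method is the Kreiss matrix theorem \cite{Kr62,Sp91}. For a matrix $A$ of spectral radius at most $1$, it compares $\sup_{n\geq 0}\|A^n\|$ with the semialgebraic quantity $\sup_{|z|>1}(|z|-1)\|(zI-A)^{-1}\|$ to within a factor depending only on $d$. It is not enough to apply this to the states individually: the matrices
\[A_t=\begin{pmatrix}t^2-1&t\\0&1\end{pmatrix},\qquad 0\le t\le1,\]
have uniformly bounded powers, but $\|(A_0A_t)^n\|$ has order $\sqrt n$ when $t=1/\sqrt n$. We now describe a substitute which takes account of switching.

To treat both kinds of time together, consider a family $(A_a)_{a\in\I}$ of upper triangular matrices whose diagonal entries have modulus at most $1$, and give each \emph{letter} $a\in\I$ a \emph{duration} $t(a)\in(0,1]$. For a word $w=a_1\cdots a_n$ write $A_w:=A_{a_1}\cdots A_{a_n}$, the empty word giving $I$. A \emph{budget} is a finitely supported function $\nu\colon\I\to\{0\}\cup[1,\infty)$, which should be thought of as the number of times each letter may be used. Any function $\mu$ on $\I$ is extended to words and to budgets by
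\[\mu(w):=\sum_{j=1}^n\mu(a_j),\qquad \mu(\nu):=\sum_{a\in\I}\nu(a)\mu(a).\]
Let $\chi_i(x)$ denote the $i$-th diagonal entry of a matrix $x$, and put $\ell_i(a):=1-|\chi_i(A_a)|^2$.

We define sets $\PP_0\subseteq\PP_1\subseteq\cdots$ of pairs, each consisting of a matrix and a budget. The set $\PP_0$ consists of $(I,0)$ and the pairs $(A_a,r\mathbf{1}_{\{a\}})$ with $a\in\I$ and $r\ge1$. To form $\PP_{m+1}$ we adjoin to $\PP_m$, for all $(x,\nu),(y,\nu')\in\PP_m$:
\begin{enumerate}
\item[(R1)] the pairs $(xy,\nu+\nu')$ and $(bx+cy,\nu+\nu')$, where $b,c\in\C$ and $|b|+|c|\le1$;
\item[(R2)] the pair $(Lx^dyx^d,L(\nu+\nu'))$, for every real $L\ge1$ such that each index $i$ satisfies one of the two conditions
\begin{align}
\chi_i(x)=0\quad&\text{and}\quad \ell_i(\nu+\nu')\ge1,\label{eq:dead}\\
|\chi_i(y)|\le 1/L\quad&\text{and}\quad \ell_i(\nu+\nu')\le 1/L.\label{eq:alive}
\end{align}
\end{enumerate}
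Informally, (R2) says that an almost nilpotent effect can be accumulated $L$ times on those co-ordinates which survive $L$ repetitions of the budget. Every matrix which occurs in $\PP_m$ is upper triangular with diagonal entries of modulus at most $1$, and is derived from at most $2^m$ letters.

\begin{theorem}\label{th:kreiss}
For every $d$ there exist effectively computable integers $m$ and $C$ such that, for every family as above, the functions
\[g(T):=\sup_{t(w)\le T}\|A_w\|,\qquad h(T):=\sup\left\{\|x\|\colon (x,\nu)\in\PP_m,\ t(\nu)\le T\right\}\]
satisfy $C^{-1}g(T)\le h(T)\le Cg(T)$ for all $T\ge C$.
\end{theorem}

We prove Theorem \ref{th:kreiss} in \S2, with one proposition for each inequality, and deduce the other two theorems in \S3. The first proposition shows that (R2) can be realised by switching. Its prototype is the key step of \cite{Mo24}, in which two plane rotations with different centres are made to produce linear growth. That argument distinguishes rational from irrational angles. Since we need uniform constants we use instead the classical ellipsoid of inertia of a convex body (see \cite{MiPa89}), together with the fact that a spectral projection can be simulated by rearranging the letters of a word. The second proposition shows that boundedly many applications of the rules account for all switching laws. The idea of closing a set under products and under an operation which stands for repetition is familiar from the limitedness problem for automata (see \cite{Si94}). The description of an exponent as a degree of nilpotency follows \cite[Theorem 10]{BeCoHa16}, which treats finite sets for which all nonzero eigenvalues of products are roots of unity.

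\section{Proof of Theorem \ref{th:kreiss}}

\subsection{Four lemmas}
For a set $X$ of matrices, $\aco X$ denotes the set of finite sums $\sum c_jx_j$ with $x_j\in X$ and $\sum|c_j|\le1$. We write $\langle X\rangle$ for the set $\aco\{x_1\cdots x_n\colon 0\le n\le d,\ x_j\in X\}$. The notation $x\in O(X)$ means that $x\in C\aco X$ for a constant $C$. Unless otherwise stated, constants depend only on $d$. All of them can be computed by following the proofs.

The first lemma is a standard multilinear form of the Cayley--Hamilton theorem.

\begin{lemma}\label{le:ch}
If $x_1,\ldots,x_M\in M_d(\C)$ are upper triangular with diagonal entries of modulus at most $\theta$, where $\theta>0$, then
\[x_1\cdots x_M\in (M+1)^d(1+\theta)^d\max\{\theta^M,\theta^{M-d}\}\cdot\langle\{x_1,\ldots,x_M\}\rangle.\]
\end{lemma}
\begin{proof}
Let $V_k$ be the span of the first $k$ basis vectors. If $y$ is upper triangular then $y-\chi_k(y)I$ maps $V_k$ into $V_{k-1}$, so $(y_1-\chi_1(y_1)I)\cdots(y_d-\chi_d(y_d)I)=0$ for all upper triangular $y_1,\ldots,y_d$. Expand $x_1\cdots x_M$ from left to right, beginning with $k=1$. Write each factor as $\chi_k(x_j)I+(x_j-\chi_k(x_j)I)$, and increase $k$ by one whenever the second summand is selected. A term vanishes once the second summand has been selected $d$ times. At most $(M+1)^d$ terms remain. Each is a product of $M-r$ diagonal entries and $r$ matrices $x_j-\chi_k(x_j)I$ for some $r<d$, and the result follows.
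\end{proof}

If $T\ge d$ then any word $w$ can be cut into at most $1+2d\,t(w)/T$ pieces of duration at most $T/d$. Applying the lemma to these pieces with $\theta=1$ gives
\begin{equation}\label{eq:double}
A_w\in\left(1+t(w)/T\right)^d\, O\left(\{A_v\colon t(v)\le T\}\right).
\end{equation}
In particular $g(T')\le C(1+T'/T)^dg(T)$ whenever $T\ge d$.

\begin{lemma}\label{le:proj}
Let $z$ be an operator on a space of dimension at most $D$. Suppose that its eigenvalues have modulus at most $R$ and are divided into two sets at distance at least $c>0$ from one another. Then the spectral projection associated to the first set equals $f(z)$, where $f$ is a polynomial of degree less than $D$ which equals $1$ on the first set and whose coefficients are bounded in terms of $D$, $R$ and $c$.
\end{lemma}
\begin{proof}
Take the function equal to $1$ near the first set and to $0$ near the second, and let $f$ be its Newton interpolating polynomial at the eigenvalues, counted with multiplicity. The divided differences are Cauchy integrals over the boundary of the $c/2$-neighbourhood of the first set. This contour has length at most $\pi cD$ and lies at distance at least $c/2$ from every eigenvalue.
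\end{proof}

In the next lemma it is essential that the constant does not depend on $n$.

\begin{lemma}\label{le:affine}
For each $j=1,\ldots,n$ let $x_{j,0},\ldots,x_{j,q}$ be upper triangular matrices which have the same diagonal as one another. Let $f_0,\ldots,f_q\in\C$ have sum $1$ and moduli at most $R$. Then, with a constant depending only on $d$, $q$ and $R$,
\[\prod_{j=1}^n\Big(\sum_{k=0}^qf_kx_{j,k}\Big)\in O\left(\{x_{1,k_1}\cdots x_{n,k_n}\colon 0\le k_j\le q\}\right).\]
\end{lemma}
\begin{proof}
The differences $x_{j,k}-x_{j,0}$ are strictly upper triangular, so
\[\Phi(c_1,\ldots,c_q):=\prod_{j=1}^n\Big(x_{j,0}+\sum_{k=1}^qc_k(x_{j,k}-x_{j,0})\Big)\]
is a polynomial of degree less than $d$. On the simplex $c_k\ge0$, $\sum c_k\le1$ its values are convex combinations of the products $x_{1,k_1}\cdots x_{n,k_n}$. Lagrange interpolation at a fixed finite subset of the simplex expresses $\Phi(f_1,\ldots,f_q)$ as a linear combination of such values with bounded coefficients.
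\end{proof}

\begin{lemma}\label{le:inertia}
Let $L\ge2d$ and $1\le r\le d$. Let $X$ be a finite set of upper triangular $r\times r$ matrices whose diagonal entries have moduli in $[1-1/L,1]$. If $y\in\aco X$ and $|\chi_i(y)|\le1/L$ for every $i$, then
\[Ly\in O\left(\{x_1\cdots x_n\colon 0\le n\le L,\ x_j\in X\}\right).\]
\end{lemma}
\begin{proof}
Let $V$ be the unital algebra generated by $X$, and let $B$ be the closure of
\[\aco\{e^{-n/L}x_1\cdots x_n\colon n\ge0,\ x_j\in X\}.\]
By \eqref{eq:double}, applied to $X$ with unit durations, $B$ lies in a constant multiple of the compact set $\aco\{x_1\cdots x_n\colon n\le L\}$. Hence $B$ is the unit ball of a norm on $V$, and it suffices to show that $Ly\in O(B)$.

Define a Hermitian norm on $V^*$ by $|\varphi|^2:=\operatorname{vol}(B)^{-1}\int_B|\varphi(v)|^2\,dv$, and give $V$ the dual Hermitian norm. By John's ellipsoid theorem $|\varphi|$ is comparable to $\sup_{v\in B}|\varphi(v)|$, with constants depending only on $\dim V\le d^2$. Our two norms on $V$ are therefore comparable. If an invertible complex-linear map $\Lambda$ satisfies $\Lambda B\subseteq B$, then
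\[|\varphi\circ\Lambda|^2=\frac{1}{|\det\Lambda|^2\operatorname{vol}(B)}\int_{\Lambda B}|\varphi(v)|^2\,dv\le\frac{|\varphi|^2}{|\det\Lambda|^2},\]
so the Hermitian operator norm of $\Lambda$ is at most $|\det\Lambda|^{-1}$.

Let $\lambda(x)$ denote left multiplication by $x$ on $V$. As a left module $V$ is contained in a direct sum of $r$ copies of $\C^r$. It therefore has an orthonormal basis in which every $\lambda(x)$ is upper triangular, with diagonal entries among the numbers $\chi_i(x)$. Let $x\in X$. Then $|\det\lambda(x)|\ge(1-1/L)^{d^2}$, and $e^{-1/L}\lambda(x)$ maps $B$ into itself. Consequently every singular value of $\lambda(x)$ is at most $1+C/L$. By the bound on their product, all of them are $1+O(1/L)$ and are bounded away from zero. Hence
\[\|\lambda(x)^*-\lambda(x)^{-1}\|\le C/L.\]
The first of these two matrices is lower triangular and the second is upper triangular, so the off-diagonal entries of $\lambda(x)$ are $O(1/L)$. By linearity the same holds for $\lambda(y)$, whose diagonal entries are at most $1/L$ in modulus by hypothesis. Thus $\|\lambda(y)\|\le C/L$. Since $y=\lambda(y)I$ and $I\in B$, the lemma follows.
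\end{proof}

\subsection{Two inclusions}
For a budget $\nu$ define
\[K(\nu):=\big\langle\{A_w\colon\text{each letter $a$ occurs at most $\nu(a)$ times in $w$}\}\big\rangle.\]

\begin{proposition}\label{pr:lower}
For every $m\geq 0$ and every $(x,\nu)\in\PP_m$ we have $x\in O(K(\nu))$, with a constant depending only on $d$ and $m$.
\end{proposition}
\begin{proof}
In this proof constants may depend on $m$, which bounds the size of the support of every budget which we encounter. The set $K(\nu)$ increases with $\nu$, and by Lemma \ref{le:ch} a product of boundedly many of its elements lies in $O(K(\nu))$. Moreover $A_w\in O(K(\nu))$ whenever each letter $a$ occurs at most $C\nu(a)$ times in $w$. To see this, cut $w$ from the left into maximal pieces which respect the budget $\nu$. Every piece but the last contains some letter $a$ of the support at least $\nu(a)/2$ times, so there are boundedly many pieces.

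We argue by induction on $m$. The preceding remarks deal with $\PP_0$ and with (R1). For (R2), write $\nu$ for the sum of the two budgets, so that $x,y\in O(K(\nu))$. We must show that $Lx^dyx^d\in O(K(L\nu))$, and we may assume that $L$ exceeds any prescribed constant. Let $U$ be the set of indices which satisfy \eqref{eq:alive}. If $U$ is empty then $x^d=0$, so suppose that it is not.

Put $u:=\prod_aA_a^{\lceil\nu(a)\rceil}$, with the factors in any order. Then
\begin{equation}\label{eq:u}
|\chi_i(u)|^2\ge1-2/L\quad(i\in U),\qquad|\chi_j(u)|^2\le e^{-1}\quad(j\notin U).
\end{equation}
Let $E$ be the spectral projection of $u$ associated to the first group of eigenvalues, and put $F:=I-E$. By Lemma \ref{le:proj} we have $E\in O(K(\nu))$. The matrix $E$ is upper triangular, and its diagonal is the indicator function of $U$.

{\bf First step: simulating the projection.} Since $u$ is invertible on the range of $E$, the formula $\Theta(v):=u^{-1}vu$ defines an operator on $EM_d(\C)$. It preserves $EM_d(\C)E$ and $EM_d(\C)F$. Its eigenvalues are the ratios $\chi_j(u)/\chi_i(u)$ with $i\in U$, where $j\in U$ on the first subspace and $j\notin U$ on the second. By \eqref{eq:u} these two sets of ratios are bounded and uniformly separated, and the first contains $1$. With $q:=d^2$, Lemma \ref{le:proj} therefore gives a polynomial $f(\zeta)=\sum_{k=0}^qf_k\zeta^k$ with bounded coefficients such that $f(1)=1$ and $f(\Theta)(Ev)=EvE$ for every matrix $v$. Define
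\[\tilde v:=\sum_{k=0}^qf_ku^{q-k}vu^k,\qquad\text{so that}\qquad E\tilde v=u^qEvE.\]

Let $W$ be the finite set of matrices $A_w$ such that each letter $a$ occurs at most $d\nu(a)$ times in $w$. Note that $K(\nu)\subseteq\aco W$. For $v\in W$ the matrices $u^{q-k}vu^k$ all have the same diagonal, and each is a product which uses every letter $a$ at most $(2q+d)\nu(a)$ times. Lemma \ref{le:affine} now shows that
\begin{equation}\label{eq:simulate}
\prod_{j=1}^n\left(u^qEv_jE\right)=E\tilde v_1\cdots\tilde v_n\in O(K(L\nu))
\end{equation}
whenever $0\le n\le L$ and $v_1,\ldots,v_n\in W$, where the empty product is read as $E$.

{\bf Second step: accumulation.} We claim that
\begin{equation}\label{eq:claim}
z\in O(K(\nu)),\quad\max_{i\in U}|\chi_i(z)|\le C/L\quad\Longrightarrow\quad L\,EzE\in O(K(L\nu)).
\end{equation}
After dividing by a constant we may assume that $z\in\aco W$. Regard $X:=\{u^qEvE\colon v\in W\}$ as a set of operators on the range of $E$. They preserve the intersections of that range with the standard flag. They are therefore simultaneously triangular, with diagonal entries $\chi_i(u^qv)$ for $i\in U$. By \eqref{eq:alive} and \eqref{eq:u} these entries have moduli in $[1-C'/L,1]$, where we may take $C'\ge\max\{C,1\}$. Apply Lemma \ref{le:inertia} to $u^qEzE\in\aco X$ with $L/C'$ in place of $L$. In view of \eqref{eq:simulate} this gives $Lu^qEzE\in O(K(L\nu))$. By \eqref{eq:u} and the Cayley--Hamilton theorem, the inverse of $u$ on the range of $E$ is a polynomial in $u$ of degree less than $d$ with bounded coefficients. This proves \eqref{eq:claim}.

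Finally, \eqref{eq:dead} shows that $FxF$ has zero diagonal, so $(FxF)^d=0$. Inserting $I=E+F$ at all $d+1$ positions in $x^d$ therefore expresses $x^d$ as a sum of boundedly many terms $pEp'$ with $p,p'\in O(K(\nu))$. Hence $Lx^dyx^d$ is a sum of boundedly many terms
\[p_1\cdot L\,E(p_2yp_3)E\cdot p_4,\qquad p_1,\ldots,p_4\in O(K(\nu)).\]
By \eqref{eq:alive} we may apply \eqref{eq:claim} to $z=p_2yp_3$, and this completes the induction.
\end{proof}

For the opposite inclusion we will use the following identity. If $E$ is idempotent and $F=I-E$, then
\begin{equation}\label{eq:firstlast}
x_1\cdots x_M=G_MF+\sum_{0\le p\le q\le M}G_p\,(Ex_{p+1}\cdots x_qE)\,G_q',
\end{equation}
where $G_p:=(Fx_1)\cdots(Fx_p)$ and $G_q':=(x_{q+1}F)\cdots(x_MF)$. To obtain it, insert $E+F$ at all $M+1$ positions and group the terms according to the first and last occurrences of $E$.

\begin{proposition}\label{pr:upper}
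There is an integer $m$, depending only on $d$, with the following property. For every $\mu\colon\I\to(0,\infty)$ and every word $w$ with $\mu(w)\le1$, there is a budget $\nu$ such that $(A_w/m,\nu)\in\PP_m$ and $\mu(\nu)\le m$.
\end{proposition}
\begin{proof}
Write $x\in H_\mu(s)$, or simply $x\in H(s)$, to mean that $(x/C,\nu)\in\PP_C$ for some $\nu$ with $\mu(\nu)\le Cs$. Here $C$ is an integer depending only on $d$, which will be increased a bounded number of times. Elements of $H(s)$ have bounded diagonal entries. By Carath\'eodory's theorem an absolutely convex combination of matrices needs at most $2d^2+1$ terms, so (R1) yields
\begin{equation}\label{eq:closed}
X\subseteq H(s),\quad x\in O(\langle X\rangle)\quad\Longrightarrow\quad x\in H(s).
\end{equation}
We use this freely. Our aim is to show that $A_w\in H(1)$.

For complex numbers $\xi,\zeta$ of modulus at most $1$ we have
\begin{equation}\label{eq:disc}
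|\xi-\zeta|\le|1-\xi\bar\zeta|\le1-|\xi|^2+|\xi-\zeta|.
\end{equation}
Define $\delta_{ij}(a):=|1-\chi_i(A_a)\overline{\chi_j(A_a)}|$. Then $\delta_{ii}=\ell_i$ and $\delta_{ij}=\delta_{ji}$, and the first inequality in \eqref{eq:disc} gives $\delta_{ik}\le\delta_{ij}+\delta_{jk}$.

Let $\tau$ be a symmetric and transitive relation on $\{1,\ldots,d\}$, not necessarily reflexive. We prove by downward induction on $\tau$ that the conclusion holds for all $\mu$ which satisfy
\begin{equation}\label{eq:dom}
\delta_{ij}\le\mu\quad\text{for every }(i,j)\in\tau.
\end{equation}
The case $\tau=\emptyset$ is the proposition. Fix $\tau$, $\mu$ and $w$, and assume the result for all strictly larger relations. (For the full relation this assumption is vacuous, and the argument below still applies.) Call a pair $(i,j)$ \emph{free} if it does not belong to $\tau$. Call a word $v$ \emph{complete} if $\delta_{ij}(v)\ge1$ for every free pair. Let $U:=\{i\colon(i,i)\in\tau\}$, let $U_1,\ldots,U_r$ be the classes into which $\tau$ divides $U$, and let $U_0$ be the complement of $U$.

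{\bf First step: division into blocks.} We claim that if $v$ is incomplete and $\mu(v)\le s$, where $0<s\le1$, then $A_v\in H(s)$. Choose a free pair with $\delta_{ij}(v)<1$, and let $\tau'$ be the symmetric and transitive relation generated by $\tau$ and $(i,j)$. By the triangle inequality for $\delta$, the function $\mu':=2d(\mu/s+\delta_{ij})$ satisfies \eqref{eq:dom} for $\tau'$. Since $\mu'(v)\le4d$, the word $v$ is a concatenation of boundedly many single letters and words $v'$ with $\mu'(v')\le1$. The matrices of the single letters lie in $H_\mu(s)$ by the definition of $\PP_0$. By induction $A_{v'}\in H_{\mu'}(1)\subseteq H_\mu(s)$, and the claim follows.

By repeatedly removing the shortest nonempty complete prefix, write $w=v_1\cdots v_Mv_*$, where $v_*$ is empty or incomplete. We call the words $v_j$ \emph{blocks}, and put $x_j:=A_{v_j}$ and $s_j:=\mu(v_j)$. Each block consists of an empty or incomplete word followed by one letter, so
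\[x_j\in H(s_j),\qquad\sum_js_j\le1,\qquad A_{v_*}\in H(1).\]
We may assume that $M\ge1$, and it remains to show that $x_1\cdots x_M\in H(1)$.

From now on we consider only words in the finitely many letters which occur in $w$. Let $\eta>0$ be the least value of $\mu$ on a nonempty complete word, so that $s_j\ge\eta$ for all $j$. If $\eta\ge1/20$ then $M\le20$ and we are finished, so assume that $\eta<1/20$. A word $v$ with $\mu(v)\le5\eta$ has at most five blocks, and therefore satisfies $A_v\in H(\eta)$.

{\bf Second step: construction of projections.} Consider a complete word on which $\mu$ takes the value $\eta$. For each free pair $(i,j)$ it contains a letter $a=a_{ij}$ such that
\begin{equation}\label{eq:cheap}
\mu(a)\le\eta\,\delta_{ij}(a),\qquad\mu(a)\le\eta.
\end{equation}
Suppose that $i\in U$. Put $\xi:=\chi_i(A_a)\overline{\chi_j(A_a)}$ and $N:=\lceil4/\delta_{ij}(a)\rceil$. The average of $\xi,\xi^2,\ldots,\xi^N$ has modulus at most $1/2$, so $|1-\xi^n|\ge1/2$ for some $n\le N$. Since $n\mu(a)\le5\eta$, the matrix $u_{ij}:=A_a^n$ lies in $H(\eta)$. By \eqref{eq:dom} it satisfies $1-|\chi_i(u_{ij})|^2\le5\eta<1/4$, so \eqref{eq:disc} gives $|\chi_i(u_{ij})-\chi_j(u_{ij})|\ge1/4$.

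Let $z:=\sum c_{ij}u_{ij}$, where the sum is over the free pairs with $i\in U$ and the coefficients are chosen independently and uniformly from $[0,1]$. For each such pair the probability that $|\chi_i(z)-\chi_j(z)|<1/(16d^2)$ is at most $1/(2d^2)$. We may therefore fix $z\in H(\eta)$ such that diagonal entries indexed by different sets $U_0,\ldots,U_r$ differ by at least $1/(16d^2)$. By Lemma \ref{le:proj} the corresponding spectral projections $P_0,\ldots,P_r$ lie in $H(\eta)$. They annihilate one another, their sum is $I$, and the diagonal of $P_k$ is the indicator function of $U_k$. Put $E:=P_1+\cdots+P_r$ and $F:=P_0$.

{\bf Third step: application of (R2).} We claim that for $\eta\le s\le1$,
\begin{equation}\label{eq:amplify}
y\in H(s),\quad|\chi_i(y)|\le s\text{ for all }i\in U\quad\Longrightarrow\quad s^{-1}EyE\in H(1).
\end{equation}
Choose pairs $(E/C,\nu)$ and $(y/C,\nu')$ which witness that $E,y\in H(s)$. For each $j\in U_0$ add the weight $1/\ell_j(a_{jj})\ge1$ to $\nu$ at the letter $a_{jj}$. This is permitted by (R1) with $b=1$ and $c=0$, and by \eqref{eq:cheap} each addition increases $\mu(\nu)$ by at most $\eta$. Now \eqref{eq:dead} holds on $U_0$ with $x=E/C$. For some constant $C'\geq 1$ we have $\mu(\nu+\nu')\le C's$, and hence $\ell_i(\nu+\nu')\le C's$ for all $i\in U$. If $C's\le1$ then \eqref{eq:alive} holds on $U$ with $L=1/(C's)$, and (R2) gives \eqref{eq:amplify}. If $C's>1$ then \eqref{eq:amplify} follows directly from \eqref{eq:closed}.

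{\bf Fourth step: summation.} If $i\in U_0$ then $(i,i)$ is free, so completeness of the blocks gives $|\chi_i(x_j)|\le e^{-1/2}<3/4$. The same bound therefore holds for all diagonal entries of $Fx_j$ and $x_jF$. For $p\leq q$ write $s_{pq}:=s_p+\cdots+s_q\in[\eta,1]$. By Lemma \ref{le:ch},
\begin{equation}\label{eq:decay}
(Fx_p)\cdots(Fx_q),\ (x_pF)\cdots(x_qF)\in(3/4)^{q-p}H(s_{pq}),
\end{equation}
with a constant independent of $p$ and $q$. Define
\[N_{pq}:=Ex_p(Fx_{p+1})\cdots(Fx_q)E,\qquad\varepsilon_{pq}:=(3/4)^{q-p}s_{pq},\]
and note that $\sum_{p\le q}\varepsilon_{pq}\le16\sum_js_j\le16$. If $p<q$ then $N_{pq}$ has zero diagonal, so \eqref{eq:decay} and \eqref{eq:amplify} give
\[N_{pq}=\varepsilon_{pq}y_{pq},\qquad y_{pq}\in H(1).\]
For $p=q$, choose an index $i_k$ in each of $U_1,\ldots,U_r$ and put $D_p:=\sum_{k=1}^r\chi_{i_k}(x_p)P_k$. If $i\in U_k$ with $k\ge1$, then by telescoping and \eqref{eq:disc} we have $|\chi_i(x_p-D_p)|\le\delta_{ii_k}(v_p)\le s_p$. Hence \eqref{eq:amplify} gives
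\[N_{pp}=Ex_pE=D_p+\varepsilon_{pp}y_{pp},\qquad y_{pp}\in H(1).\]

Let $\mathcal{D}:=\{\sum_{k=1}^rc_kP_k\colon|c_k|\le1\}$. This is a semigroup which contains $E$ and every $D_p$. Let $X$ consist of $\mathcal{D}$ together with all of the matrices $y_{pq}$, so that $X\subseteq H(1)$ with a uniform constant. Insert $E+F$ between consecutive factors of a product $Ex_j\cdots x_{j'}E$. This expresses it as a sum, over the partitions of $\{j,\ldots,j'\}$ into intervals $[p,q]$, of the ordered products of the matrices $N_{pq}$. On substituting the two formulas above we obtain one term for each collection of disjoint intervals $[p_1,q_1],\ldots,[p_n,q_n]$, with $n\ge0$. That term is $\varepsilon_{p_1q_1}\cdots\varepsilon_{p_nq_n}$ times a product in which the matrices $y_{p_1q_1},\ldots,y_{p_nq_n}$ alternate with $n+1$ elements of $\mathcal{D}$. By Lemma \ref{le:ch} this product lies in $C^{n+1}\langle X\rangle$. For fixed $n$ the scalar coefficients have sum at most $16^n/n!$, so
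\[Ex_j\cdots x_{j'}E\in\Big(\sum_{n\ge0}\frac{C^{n+1}16^n}{n!}\Big)\langle X\rangle.\]
By \eqref{eq:closed} all of these products lie in $H(1)$, with a uniform constant.

We conclude using \eqref{eq:firstlast}. By \eqref{eq:decay} its first term lies in $H(1)$, and the term indexed by $(p,q)$ lies in $(3/4)^{p+M-q}H(1)$. These coefficients have sum at most $16$. Hence $x_1\cdots x_M\in H(1)$, and the induction is complete.
\end{proof}

\subsection{The proof of Theorem \ref{th:kreiss}}
Let $m$ be given by Proposition \ref{pr:upper}, and let $T\ge md$. If $(x,\nu)\in\PP_m$ and $t(\nu)\le T$, then every element of $K(\nu)$ has norm at most $g(dT)$. By Proposition \ref{pr:lower} and \eqref{eq:double} it follows that $h(T)\le Cg(T)$. On the other hand, Proposition \ref{pr:upper} with $\mu(a):=m\,t(a)/T$ gives $g(T/m)\le m\,h(T)$, and \eqref{eq:double} gives $g(T)\le Cg(T/m)$. This proves the theorem. \qed

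\section{Proofs of Theorems \ref{th:main} and \ref{th:finite}}

After a unitary change of basis we may assume throughout this section that every element of $\A$ is upper triangular.

\subsection{The proof of Theorem \ref{th:main}}
In discrete time we apply Theorem \ref{th:kreiss} with $\I=\A$ and $t\equiv1$, so that $g=g_\A$. In continuous time we take $\I=\A\times(0,1]$, and give the letter $(A,s)$ the matrix $(I-sA)^{-1}$ and the duration $s$. The diagonal entries of these matrices have modulus at most $1$. We claim that for all $T>0$
\begin{equation}\label{eq:euler}
g_\A(T)\le g(T)\le Cg_\A(T).
\end{equation}
The first inequality holds because $e^{sA}=\lim_{n\to\infty}(I-sA/n)^{-n}$. For the second, let $\xi_1,\ldots,\xi_n$ be independent exponential random variables of mean $1$. Then
\[(I-s_1A_1)^{-1}\cdots(I-s_nA_n)^{-1}=\mathbb{E}\left(e^{s_1\xi_1A_1}\cdots e^{s_n\xi_nA_n}\right).\]
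A continuous-time switching law may be cut at any instant, so the proof of \eqref{eq:double} gives $g_\A(T')\le C(1+T'/T)^dg_\A(T)$ for all $T,T'>0$. The displayed matrix therefore has norm at most $Cg_\A(T)\,\mathbb{E}[(1+\sum_js_j\xi_j/T)^d]$. When $\sum_js_j\le T$ this expectation is bounded in terms of $d$ by Minkowski's inequality, which proves \eqref{eq:euler}.

In both cases, then, $g_\A(T)$ is comparable to $h(T)$ for $T\ge C$, with constants depending only on $d$. Each element of $\PP_m$ is derived from at most $2^m$ states. Hence $h$ is the supremum of the corresponding functions for the subsets $\B\subseteq\A$ with at most $2^m$ elements. Applying the same comparison to each $\B$ proves (i) for $T\ge C$. Smaller values of $T$ are dealt with in discrete time by taking $N\ge C$, and in continuous time by multiplying $\A$ by a positive scalar.

To prove (ii), encode a budget in $\PP_m$ as a list of $2^m$ letters and $2^m$ weights, allowing repeated letters and zero weights. The quantities $t(\nu)$ and $\ell_i(\nu)$ are semialgebraic functions of this list, and (R1) and (R2) are semialgebraic relations. It follows that the graph of $h$ is defined by a first-order formula over the ordered field of real numbers with an additional predicate for $\A$. If $\A$ is semialgebraic then so is $h$, by the Tarski--Seidenberg theorem. If $\A$ is bounded and subanalytic then $h$ is globally subanalytic, because that class of sets is also closed under first-order definitions \cite{Dr86}. A positive function of either kind is asymptotic at infinity to $cT^\alpha$ for some $c>0$ and some rational $\alpha$ (see \cite{Dr86}). Since $1\le g_\A(T)=O(T^{d-1})$, we have $0\le\alpha\le d-1$.

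For (iii), note that the existence of a triangularising basis is a first-order statement. There is therefore such a basis with algebraic entries, and it can be found by exhaustive search using Tarski's decision procedure (see \cite{BaPoRo06}). Passing to this basis changes $g_\A$ by a bounded factor. Since $m$ is computable, we can now write down a formula which defines $h$. For each rational number $\alpha$ in turn we decide whether there exists $c>1$ such that $c^{-1}T^\alpha\le h(T)\le cT^\alpha$ for all $T\ge c$. By (ii) this search terminates with the correct exponent. \qed

\subsection{The proof of Theorem \ref{th:finite}}
The elements of $J$ are strictly upper triangular, so $k$ is well defined. The entry $\chi_i(E_\Gamma)$ equals $1$ if $\chi_i(A)$ lies on the unit circle (respectively, the imaginary axis) for every $A\in\Gamma$, and equals $0$ otherwise.

We begin with the lower bound. In discrete time we take the states as letters. In continuous time we take the matrices $e^{sA}$ for $A\in\A$, where $s\in(0,1]$ is so small that each $A$ is a polynomial in $e^{sA}$, and give them duration $s$. In this paragraph $m$ and all constants may depend on $\A$, but not on $L$. Let $y\in E_\Gamma\mathcal{A}_\Gamma E_\Gamma$ be nilpotent. Both $E_\Gamma$ and $y$ are polynomials in the letters which come from $\Gamma$. Small positive multiples of them therefore occur in some $\PP_m$, with budgets supported on those letters. We may enlarge these budgets so that \eqref{eq:dead} holds whenever $\chi_i(E_\Gamma)=0$. All other indices satisfy \eqref{eq:alive} for every $L\ge1$. By (R2), a fixed positive multiple of $Ly$ occurs in a fixed $\PP_m$ with a budget of duration $O(L)$. Since $J^k\ne0$, there is a nonzero product $z=A_{w_0}y_1A_{w_1}\cdots y_kA_{w_k}$ in which each $y_j$ is of this kind. By (R1), a fixed positive multiple of $L^kz$ also occurs in a fixed $\PP_m$ with a budget of duration $O(L)$. Proposition \ref{pr:lower} now gives $g_\A(CL)\ge C^{-1}L^k$ for every $L\ge1$.

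For the upper bound we show, by induction on $\Gamma\subseteq\A$, that the transition matrices of all switching laws with values in $\Gamma$ have bounded image in $\mathcal{A}_\A/J$. This is trivial for $\Gamma=\emptyset$. Otherwise cut the switching law into successive segments, each of which ends as soon as every state in $\Gamma$ has been used in it for total time at least $1$. There may also be one unfinished segment. In every segment some state $A\in\Gamma$ is used for total time at most $1$. By induction the transition matrices for $\Gamma\setminus\{A\}$ form a bounded semigroup in $\mathcal{A}_\A/J$, so this algebra has a submultiplicative norm in which all of them, including the identity, have norm at most $1$. In that norm the transition matrix of the segment has size at most $e^{\|A\|}$. Since there are finitely many choices of $A$, the transition matrices of all segments are uniformly bounded modulo $J$.

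Let $x_1,\ldots,x_M$ be the transition matrices of the finished segments, and apply \eqref{eq:firstlast} with $E=E_\Gamma$. The diagonal entries of $Fx_j$ and $x_jF$ have modulus at most some $\theta<1$ which depends only on $\Gamma$. By Lemma \ref{le:ch}, the images of $G_p$ and $G_q'$ modulo $J$ are therefore exponentially small in $p$ and in $M-q$ respectively. An element of $E\mathcal{A}_\Gamma E$ with zero diagonal belongs to $J$, so on this algebra the image modulo $J$ is a linear function of the diagonal. Hence the matrices $Ex_{p+1}\cdots x_qE$ are uniformly bounded modulo $J$. It follows from \eqref{eq:firstlast} that $x_1\cdots x_M$ is uniformly bounded modulo $J$, which completes the induction.

Finally, $J$ acts trivially on each of the $k+1$ successive quotients of the invariant flag
\[\C^d\supseteq J\C^d\supseteq\cdots\supseteq J^{k+1}\C^d=0.\]
The system thus has a block triangular form with $k+1$ diagonal blocks, each of which is Lyapunov stable. Expand a transition matrix by variation of constants about its block diagonal part. Terms with more than $k$ off-diagonal factors vanish, and the terms with exactly $j$ such factors contribute $O(T^j)$ in total. Hence $g_\A(T)=O(T^k)$. \qed

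\end{document}
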